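# Isotropy and a Topological Limit on the Mean-Square Consistency of One-Step 3D EKF SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the true error of the right-invariant extended Kalman filter (RI-EKF) in a scenario for which Zhang et al. proved covariance convergence. A robot maps non-collinear point landmarks exactly, takes one noisy step, and observes them $l$ times at rest. Their theorem assumes isotropic observation noise. We prove that, under this assumption and at every noise level, the mean squared error is $O(1/l)$ and the expected normalized estimation error squared (NEES) is bounded. For coplanar landmarks with independent, identically distributed noises, the assumption is also necessary. If the noise covariance has condition number $\kappa>1$, the expected NEES is at least $l^{\min(1,2-2/\kappa)-o(1)}$, for RI-EKF and for the EKF built on any other retraction of the pose. We also prove a topological bound for every smooth sensor that embeds the pose and contains the robot-frame translation as an additive linear term. For some true pose, all these filters keep an error of fixed size with probability at least $l^{-1-o(1)}$. For an open dense set of noise covariances, their expected NEES diverges polynomially. The lower bounds are asymptotic and can come from rare runs.

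## I. INTRODUCTION

An extended Kalman filter (EKF) for simultaneous localization and mapping (SLAM) may report a covariance much smaller than its actual error [2]. One cause is that linearization makes the global frame appear observable [3]. The right-invariant EKF (RI-EKF) removes this cause [1], [4]. Later work extended the construction to other symmetries [5] and gave necessary and sufficient conditions for an error representation to preserve observability [6]. These results concern the linearized model and do not bound the actual error.

A second line of work describes the limit of the reported covariance, first for linear models [7] and then for Jacobians evaluated at the truth [8]. Zhang et al. [1] did this for RI-EKF with Jacobians evaluated at the estimate. Their Theorem 2 shows that repeated observations remove all the covariance added by one step, provided the observation noise is isotropic. For the error itself, the closest results we know are local stability without noise [9], and convergence in law for fixed-gain invariant filters with persistent process noise [10].

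Global behavior on $\mathbb{SO}(3)$ is constrained by topology. Continuous dynamics cannot have a globally asymptotically stable equilibrium [11], and standard attitude observers have unstable equilibria at half turns [12]. Anisotropic weights are known to make pose optimization harder [13]. Unstable equilibria are usually disregarded, since sufficiently noisy recursions avoid them almost surely [14]. However, the normalized estimation error squared (NEES) divides by a covariance of order $1/l$. Its expectation therefore detects events of probability $1/l$.

In this paper we ask how far Theorem 2 of [1] can be strengthened from the covariance to the true error. In the scenario of that theorem we prove three results.

1. With isotropic noise and non-collinear landmarks, RI-EKF has bounded expected NEES. No small-noise assumption is needed (Theorem 1).
2. For coplanar landmarks with a common noise covariance, any anisotropy makes the expected NEES diverge polynomially, whichever pose retraction is used. The same holds for non-coplanar landmarks under two eigenvalue gap conditions (Theorem 2).
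3. For every sensor of the form (7) below, some true pose has a spurious equilibrium whose escape exponent is at most one. For generic noise covariance it is less than one, and the expected NEES diverges (Theorem 3). Isotropic RI-EKF thus attains the best possible exponent.

Several tools are borrowed. The relation between unstable eigenvalues and the probability of lingering near an equilibrium adapts the volume estimates of Bowen and Ruelle [15] and Young [16]; see [17] for diffusions. Morse theory for the squared chord length comes from the study of double normals [18]. The finite-length argument in Appendix B follows Łojasiewicz [19].

Section II states the problem and Section III describes the filters. Section IV gives the upper bound and Section V the lower bounds. Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

**Notations:** $S(x)y=x\times y$, and $J_r$ is the right Jacobian of $\mathbb{SO}(3)$. The letters $c,C$ denote positive constants that may change between lines. A bound $x_l\ge l^{a-o(1)}$ means that, for every $a'<a$, we have $x_l\ge l^{a'}$ for all large $l$.

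## II. PROBLEM STATEMENT

We use Scenario B of [1]. The robot has observed $m$ landmarks infinitely often from a point A, so their positions relative to A are exact. All poses are expressed relative to these landmarks, in a frame where

$$\sum_i f_i=0,\qquad M=\sum_i f_if_i^\top=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3),\qquad \lambda_1\ge\lambda_2\ge\lambda_3 .$$

We assume that the landmarks are not collinear, that is, $\lambda_2>0$. They are coplanar exactly when $\lambda_3=0$.

With given odometry $(\mathbf w,\mathbf v)$ and noise $\epsilon\sim\mathcal N(0,\Phi)$, $\Phi\succ0$, the robot moves to

$$T^*=(R^*,p^*)=\big(R_A\exp(\mathbf w+\epsilon^w),\ p_A+R_A(\mathbf v+\epsilon^v)\big).$$

Every nonempty open set of poses has positive probability, and $p^*$ has all moments. The robot then stays at rest and receives

$$z_j=h(T^*)+\xi_j,\qquad j=1,2,\dots \tag{1}$$

The noises $\xi_j\sim\mathcal N(0,\bar\Psi)$, $\bar\Psi\succ0$, are independent of each other and of $T^*$. We write $W=\bar\Psi^{-1}$. Unless stated otherwise, the sensor is that of [1]:

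$$h(R,p)=\big(R^\top(f_i-p)\big)_{i=1}^m,\qquad \bar\Psi=\operatorname{diag}(\Psi,\dots,\Psi). \tag{2}$$

The eigenvalues of $\Psi$ are $\psi_1\ge\psi_2\ge\psi_3>0$, and $\kappa=\psi_1/\psi_3$.

## III. THE INVARIANT EKF AND THE GENERAL EKF

A *retraction* is a smooth map $\oplus:\mathbb{SE}(3)\times\mathbb R^6\to\mathbb{SE}(3)$ such that $T\oplus0=T$ and the derivative in the second argument at $0$ is invertible. Put

$$H(T)=\partial_e h(T\oplus e)|_{e=0},\qquad \mathcal I(T)=H(T)^\top WH(T).$$

A *general EKF* starts from a deterministic pair $(\hat T_0,P_0)$ with $P_0\succ0$ and iterates

$$
\begin{aligned}
P_j^{-1}&=P_{j-1}^{-1}+\mathcal I(\hat T_{j-1}),\\
\hat T_j&=\hat T_{j-1}\oplus P_jH(\hat T_{j-1})^\top W\big(z_j-h(\hat T_{j-1})\big).
\end{aligned}\tag{3}
$$

This is Algorithm 1 of [1] for the pose of a resting robot, in information form.

### A. RI-EKF

RI-EKF runs on the joint state of robot and landmarks. After the step, its covariance is the sum of two terms. The first is the limit $\mathbf P^A_\infty$ reached at A, which the observation Jacobian annihilates. The second has rank six, as assumed in [1, Theorem 2]. Its range consists of the vectors

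$$(\theta,\tau,S(f_1)\theta,S(f_2)\theta,\dots).$$

All later corrections lie in this range. Since $J_r(-\theta)S(\theta)=\exp(\theta)-I$, such a correction leaves every landmark fixed. It changes the pose to

$$(R,p)\oplus(\theta,\tau)=\big(\exp(\theta)R,\ \exp(\theta)p+J_r(-\theta)\tau\big). \tag{4}$$

Hence RI-EKF is exactly (3) with the retraction (4), whatever the covariance at A. A change of world frame only conjugates this recursion by an adjoint matrix, so the frame chosen in Section II loses nothing.

### B. Discussion

The class (3) also contains the $\mathbb{SO}(3)$-EKF and $\mathbb{SE}(3)$-EKF of [1] when the covariance at A is zero. It does not contain filters that move exactly known landmarks.

We measure accuracy by the output error $d_l=|h(\hat T_l)-h(T^*)|$. For (2), this is the error of the landmark positions in the robot frame. Define

$$\mathrm{MSE}_l=\mathbb E\,d_l^2,\qquad \mathrm{NEES}_l=\tfrac16\,\mathbb E\big[e_l^\top P_l^{-1}e_l\big],\qquad \hat T_l\oplus e_l=T^* .$$

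For RI-EKF, $e_l$ is the principal logarithm. Our lower bounds hold for any choice of solution $e_l$, with the quadratic form taken as $+\infty$ when there is none.

## IV. CONVERGENCE ANALYSIS OF RI-EKF

For RI-EKF, the product $H^\top H$ is the constant matrix

$$D=\operatorname{diag}(D_1,mI_3),\qquad D_1=\operatorname{tr}(M)I_3-M\succ0 .$$

Therefore

$$P_0^{-1}+lD/\psi_1\ \preceq\ P_l^{-1}\ \preceq\ P_0^{-1}+lD/\psi_3 . \tag{5}$$

The reported covariance has order $1/l$ for every $\Psi$, so the covariance limit in [1, Theorem 2] does not need isotropy. With isotropy, the true error obeys the same bound.

**Theorem 1.** *Consider the sensor (2) with $\Psi=\phi I_3$ and non-collinear landmarks. For every $\phi>0$, $\Phi\succ0$ and initial pair $(\hat T_0,P_0)$, RI-EKF satisfies*

$$\sup_l\ l\cdot\mathrm{MSE}_l<\infty,\qquad \sup_l\ \mathrm{NEES}_l<\infty .$$

*The same holds conditionally on any value of $T^*$. In particular, $\Pr(d_l\ge\eta\mid T^*)=O(1/l)$ for every $\eta>0$.*

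*Proof.* See Appendix B.

The expectations include the runs that start near a half turn or are driven there by noise. The next section shows that such runs leave no margin in the exponent.

## V. CONSISTENCY ANALYSIS

### A. Spurious equilibria

In this subsection, $h$ is any smooth injective immersion.

**Definition 1.** A *spurious equilibrium* for $T^*$ is a critical point $T^\circ\ne T^*$ of

$$V(T)=\tfrac12\big(h(T)-h(T^*)\big)^\top W\big(h(T)-h(T^*)\big).$$

Its *rates* $\mu_1,\dots,\mu_6$ are the eigenvalues of $-\mathcal I(T^\circ)^{-1}\nabla^2V(T^\circ)$, with the Hessian taken in the chart $e\mapsto T^\circ\oplus e$. Its *escape exponent* is $\Lambda=\sum_i\max(\mu_i,0)$.

The rates are the eigenvalues of one quadratic form on the tangent space relative to another. They are therefore real and independent of the retraction.

**Lemma 1.** *Fix any general EKF.*

*(a) If $T^\circ$ is a spurious equilibrium for $T^*$ and $\eta=\frac12|h(T^\circ)-h(T^*)|$, then $\Pr(d_l\ge\eta\mid T^*)\ge l^{-\Lambda-o(1)}$.*

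*(b) Suppose every $T^*$ in a nonempty open set has a spurious equilibrium with $\Lambda<\Lambda_0$. Then $\mathrm{MSE}_l\ge l^{-\Lambda_0}$ and $\mathrm{NEES}_l\ge l^{1-\Lambda_0}$ for all large $l$.*

*Proof.* See Appendix C.

### B. Consistency and isotropy

For the sensor (2), define

$$
\alpha=\begin{cases}
2-2/\kappa, & \lambda_3=0,\\[4pt]
\dfrac{2(\psi_1-\psi_2)(\lambda_2-\lambda_3)}{\psi_1\lambda_2+\psi_2\lambda_3}, & \lambda_3>0 .
\end{cases}\tag{6}
$$

**Theorem 2.** *Consider the sensor (2) with non-collinear landmarks, and suppose $\alpha>0$. For every $\Phi\succ0$ and every general EKF,*

$$\mathrm{NEES}_l\ge l^{\min(\alpha,1)-o(1)},\qquad l\cdot\mathrm{MSE}_l\ge l^{\min(\alpha,1)-o(1)} .$$

*Proof.* See Appendix D.

Theorems 1 and 2 together give an exact criterion.

**Corollary 1.** *Consider the sensor (2) with coplanar, non-collinear landmarks, for example the vertices of any triangle. RI-EKF has bounded expected NEES if and only if $\Psi$ is a multiple of the identity. If $\Psi$ is not, no general EKF has bounded expected NEES.*

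### C. Consistency and topology

One might hope that a different sensor would give larger escape exponents. Consider any smooth injective immersion of the form

$$h(R,p)=h_0(R)+BR^\top p, \tag{7}$$

where $B$ is a constant matrix, and allow any $\bar\Psi\succ0$. This covers point landmarks with unequal or correlated noises, combined with arbitrary smooth attitude sensors.

**Lemma 2.** *For every sensor (7) and every $\bar\Psi\succ0$, some pose has a spurious equilibrium with at most one positive rate and with $\Lambda\le1$.*

**Theorem 3.** *Fix a sensor (7).*

*(a) For every $\bar\Psi\succ0$ there are a pose $T^*$ and $\eta>0$ such that every general EKF satisfies*

$$\Pr(d_l\ge\eta\mid T^*)\ge l^{-1-o(1)} .$$

*(b) For every $\bar\Psi$ in an open dense set of positive definite matrices, there is $a>0$ with the following property. For every $\Phi\succ0$, every general EKF satisfies $\mathrm{NEES}_l\ge l^{a}$ and $l\cdot\mathrm{MSE}_l\ge l^{a}$ for all large $l$.*

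*Proof.* See Appendix E for both statements.

**Remark 1.** By Theorem 1, the exponent $1$ in part (a) cannot be reduced. RI-EKF with isotropic landmark noise therefore has the best worst-case failure exponent among all sensors (7), noise covariances and retractions.

**Remark 2.** The proof of Lemma 2 uses that $\mathbb{SO}(3)$ is not simply connected. Compactness, which underlies the obstruction in [11], is not enough. For a unit vector observed with isotropic noise, the only spurious equilibrium is the antipode, and it has $\Lambda=2$.

## VI. EXAMPLES

Table I evaluates the bounds for three non-collinear landmarks. By (5), the covariance reported by RI-EKF has order $1/l$ in every column.

**TABLE I.** Expected NEES of RI-EKF. Lower bounds omit a factor $l^{-o(1)}$.

| $\kappa$ | $1$ | $1.1$ | $1.25$ | $1.5$ | $\ge2$ |
|---|---|---|---|---|---|
| $\mathrm{NEES}_l$ | bounded | $\ge l^{2/11}$ | $\ge l^{2/5}$ | $\ge l^{2/3}$ | $\ge l$ |

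The same data allow much better estimates. Let $\bar z_l$ be the mean observation, and let $\tilde T_l$ be a global minimizer of $|\bar z_l-h(T)|_W$. The triangle inequality gives

$$|h(\tilde T_l)-h(T^*)|_W\le2\,|\bar z_l-h(T^*)|_W .$$

For every sensor (7), this estimator has mean squared error $O(1/l)$, and its probability of an error of fixed size is exponentially small in $l$. It reaches failure probability $\delta$ after $O(\log(1/\delta))$ observations. At the pose of Theorem 3(a), every general EKF needs at least $\delta^{-1+o(1)}$ observations to keep the failure probability below $\delta$. This separates filtering from optimization, a comparison proposed in the conclusion of [1].

## VII. CONCLUSION

In the one-step scenario with an exactly known map, RI-EKF has bounded expected NEES under isotropic noise. For coplanar landmarks with a common noise covariance, this fails under every anisotropy, and no pose retraction restores it. Over all sensors (7), topology caps the worst-case escape exponent at one, which is the least value compatible with bounded expected NEES.

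The lower bounds concern expectations as $l\to\infty$. With accurate odometry the responsible runs may be extremely rare, and we do not estimate when they begin to dominate. We also do not prove that the exponent (6) is sharp. These questions, and the case of finitely many observations at A, remain open here.

## APPENDIX

### A. Removing the Noise

Let $\mathcal X$ be a submanifold of a Euclidean space. Let $\Theta(x,t,\zeta)\in\mathcal X$ be smooth for $x\in\mathcal X$ and small $(t,\zeta)$, with $\Theta(x,0,0)=x$. Consider

$$x_j=\Theta(x_{j-1},1/j,\nu_j/j),$$

where the $\nu_j$ are independent, identically distributed, centered Gaussian vectors. Put

$$b(x)=\partial_t\Theta(x,0,0),\qquad w_j=\sum_{i>j}\nu_i/i,\qquad N_j=\Theta(\cdot,0,w_j).$$

Let $\mathcal W_n$ be the event that $|\nu_j|\le j^{1/12}$ for all $j>n$ and $|w_j|\le j^{-1/3}$ for all $j\ge n$. It depends only on $(\nu_j)_{j>n}$. Since $w_j$ is Gaussian with variance $O(1/j)$, we have $\Pr(\mathcal W_n^c)=O(n^{-r})$ for every $r$.

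**Lemma 3.** *Fix a compact subset of $\mathcal X$. For large $n$, on $\mathcal W_n$, the following bounds hold on that set:*

$$\|N_j-\mathrm{id}\|_{C^1}\le Cj^{-1/3}\qquad(j\ge n),$$

$$\big\|N_j\circ\Theta(\cdot,1/j,\nu_j/j)\circ N_{j-1}^{-1}-\mathrm{id}-b/j\big\|_{C^1}\le Cj^{-5/4}\qquad(j>n).$$

*Proof.* The first bound follows from smoothness. Applied on a larger compact set, it also gives the inverses. For the second, put

$$\Xi(y;w,t,\zeta)=\Theta\big(\Theta(\Theta(\cdot,0,w)^{-1}y,\ t,\ \zeta),\ 0,\ w-\zeta\big).$$

Then $\Xi(y;w,0,0)=y$. At $(w,t,\zeta)=0$ we have $\partial_t\Xi=b$ and $\partial_\zeta\Xi=0$. Taylor's formula gives, in $C^1$ with respect to $y$,

$$\Xi=y+tb(y)+O\big((t+|\zeta|)(t+|\zeta|+|w|)\big).$$

Take $t=1/j$, $\zeta=\nu_j/j$ and $w=w_{j-1}$. The remainder is $O(j^{-11/12-1/3})=O(j^{-5/4})$. ∎

### B. Proof of Theorem 1

The main task is to show that a rotation error of fixed size has probability $O(1/l)$. Steps 1 and 2 derive the dynamics. Steps 3–5 bound the volume of slowly converging initial conditions. Steps 6 and 7 convert this into the theorem.

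**Step 1: the error recursion.** Write $\hat T_j(T^*)^{-1}=(Q_j,Q_ju_j)$. With all estimates taken at time $j-1$, the $i$th innovation multiplied by $\hat R$ is

$$Qf_i-f_i+Qu+\hat R\xi_j^i .$$

The $i$th block of $H$ sends $(\theta,\tau)$ to $-\hat R^\top(\theta\times f_i+\tau)$. Thus (3) and (4) become

$$
\begin{gathered}
(\theta_j,\tau_j)=-(jI+\phi D^{-1}P_0^{-1})^{-1}\big(g(Q_{j-1})+\nu_j^1,\ Q_{j-1}(u_{j-1}+\nu_j^2)\big),\\
Q_j=\exp(\theta_j)Q_{j-1},\qquad u_j=u_{j-1}+Q_{j-1}^\top J_r(\theta_j)\tau_j ,
\end{gathered}\tag{8}
$$

where

$$g(Q)=D_1^{-1}\sum_if_i\times Qf_i,\qquad \nu_j^1=D_1^{-1}\sum_if_i\times\hat R_{j-1}\xi_j^i,\qquad \nu_j^2=\frac1mR^*\sum_i\xi_j^i .$$

Given $T^*$ and the past, isotropy shows that $\nu_j=(\nu_j^1,\nu_j^2)$ has law $\mathcal N(0,\phi D^{-1})$. So the $\nu_j$ are independent of each other and of the initial error.

We use $\|J_r\|\le1$ and $\|J_r(\theta)-I\|\le|\theta|$. First,

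$$|u_j|\le(1+1/j+C/j^2)|u_{j-1}|+C(1+|\nu_j|)/j .$$

For every finite $r$, this gives $\|u_j\|_{L^r}\le C_rj$, and hence $\|\theta_j\|_{L^r}\le C_r/j$. It then follows from (8) that

$$ju_j=(j-1)u_{j-1}-\nu_j^2+\rho_j,\qquad \|\rho_j\|_{L^r}\le C_r(1+\|u_{j-1}\|_{L^{2r}})/j .$$

Summing gives $\|u_j\|_{L^r}\le C_r$ for all $r$. Inserting this bound and summing again gives

$$\|u_j\|_{L^r}\le C_rj^{-1/2}. \tag{9}$$

**Step 2: the mean field.** Lift $Q$ to a unit quaternion $q=(s,v)\in\mathbb S^3$, and lift the update (8) accordingly. Put

$$a_1=\frac{\lambda_2-\lambda_3}{\lambda_2+\lambda_3},\qquad a_2=\frac{\lambda_1-\lambda_3}{\lambda_1+\lambda_3},\qquad a_3=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}.$$

These satisfy $0\le a_1,a_3\le a_2\le1$, $a_3<1$ and $a_1-a_2+a_3=a_1a_2a_3$. From $Qf=f+2s\,v\times f+2v\times(v\times f)$ we obtain

$$g=2sv+2D_1^{-1}(Mv\times v)=2sv+2(a_1v_2v_3,\,-a_2v_1v_3,\,a_3v_1v_2).$$

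Recursion (8) has the form of Appendix A with $b(q,u)=(\beta(q),-u)$, where $\beta(q)=-\frac12(0,g)q$ is a quaternion product. In components, $\dot q=\beta(q)$ reads

$$
\begin{aligned}
\dot s&=s(1-s^2)+a_1a_2a_3v_1v_2v_3,\\
\dot v_1&=v_1(-s^2+a_3v_2^2+a_2v_3^2)-a_1sv_2v_3,\\
\dot v_2&=v_2(-s^2-a_3v_1^2+a_1v_3^2)+a_2sv_1v_3,\\
\dot v_3&=v_3(-s^2-a_2v_1^2-a_1v_2^2)-a_3sv_1v_2 .
\end{aligned}\tag{10}
$$

The zero set $Z$ of $\beta$ consists of $Z_+=\{v=0\}$ and the points $(0,v)$ with $v$ an eigenvector of $M$. The linearization on $\mathbb S^3$ is $-I$ on $Z_+$. At the three principal axes it is, respectively,

$$\operatorname{diag}(1,-a_3,-a_2),\qquad \operatorname{diag}(1,a_3,-a_1),\qquad \operatorname{diag}(1,a_2,a_1).$$

Every eigenvector is a principal axis in a suitable frame. Hence, with $\delta(q)=\operatorname{dist}(q,Z)$,

$$\langle \beta'(q)y,y\rangle\ge-(1+C\delta(q))|y|^2\qquad\text{for }y\perp q. \tag{11}$$

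The function $E(q)=v^\top D_1v$ is a quadratic form restricted to the sphere, with critical set $Z$. It is nondegenerate normal to $Z$, and $|g|$ is comparable to $|\nabla E|$, hence to $\delta$. Along (10),

$$\dot E=-\tfrac12g^\top D_1g\le-c\delta^2 .$$

Let $\chi(t)=\sum_k\operatorname{sign}(t-E_k)|t-E_k|^{1/2}$, where the $E_k$ are the critical values of $E$. Some $E_k$ is within $C\delta(q)^2$ of $E(q)$. On a nonconstant trajectory, except at finitely many times, it follows that

$$\tfrac{d}{dt}\chi(E)\le-c\delta. \tag{12}$$

**Step 3: a closed recursion on the sphere.** Fix a large $n$ and a noise sequence in $\mathcal W_n$. In Steps 3–5, $(q_j,u_j)$ denotes the sequence transformed by the maps $N_j$. It starts from an arbitrary $q_n$ and a fixed $u_n$ with $|u_n|\le3$. Lemma 3 keeps $|u_j|\le4$. All constants are uniform in $n$, $u_n$ and the noise sequence. We shall prove that, for each $\eta_0>0$ and all large $n$,

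$$\operatorname{vol}\{q_n:\ |v(q_l)|\ge\eta_0\}\le Cn/l\qquad(l\ge n). \tag{13}$$

By Gronwall's inequality, on a block $i\le j\le2i$ the sequence $q_j$ stays within $Ci^{-1/4}$ of a trajectory of (10) sampled with time steps $1/j$. Since $\chi$ is $\frac12$-Hölder, (12) gives

$$\sum_{i<j\le2i}\delta(q_{j-1})/j\le C\big[\chi(E(q_i))-\chi(E(q_{2i}))\big]+Ci^{-1/8}.$$

Summing over dyadic blocks yields

$$\sum_{j>n}\delta(q_{j-1})/j\le C. \tag{14}$$

We claim that the image of $\mathbb S^3\times\{u_n\}$ at time $j$ is the graph of a $C^1$ function $U_j$ with $\|U_j'\|\le1$. Suppose this holds up to time $j-1$. On that graph, the update of $q$ is a map

$$G_j=\mathrm{id}+\beta/j+O_{C^1}(j^{-5/4}). \tag{15}$$

It is $C^1$-close to the identity and hence a diffeomorphism of $\mathbb S^3$. So $U_j$ exists, and $U_j\circ G_j=(1-1/j)U_{j-1}+O_{C^1}(j^{-5/4})$. By (11),

$$\|U_j'(q_j)\|\le\big(1+C\delta(q_{j-1})/j+Cj^{-5/4}\big)\|U_{j-1}'(q_{j-1})\|+Cj^{-5/4}.$$

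Now (14) and $U_n'=0$ give $\|U_j'\|\le Cn^{-1/4}\le1$. This proves the claim. Thus $q_j=G_j(q_{j-1})$ for all $j>n$, with $G_j$ as in (15).

**Step 4: passage near the half turns.** Define

$$\Gamma=\{s=v_3=0\}\ \text{ if }a_1>0,\qquad \Gamma=\{s=0\}\ \text{ if }a_1=0 .$$

For $n\le i\le i'$, let $\mathcal S(i,i')$ be the set of values $q_i$ whose orbit stays within $\eta$ of $\Gamma$ at times $i,\dots,i'$. We show that, for a sufficiently small fixed $\eta$ and large $n$,

$$\operatorname{vol}\mathcal S(i,i')\le Ci/i'. \tag{16}$$

Take two distinct such orbits $q_j,\bar q_j$ whose initial points have the same $v/|v|$. Their difference $\Delta_j=(\Delta s_j,\Delta v_j)$ initially satisfies $|\Delta v|\le2\eta|\Delta s|$. We prove inductively that

$$|\Delta_j|\le\frac{3}{1-a_3}|\Delta s_j|. \tag{17}$$

Put

$$\varepsilon=\eta+n^{-1/4},\qquad \varepsilon_j=\frac{\delta(q_{j-1})+\delta(\bar q_{j-1})}{j}+j^{-5/4}.$$

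By (14), $\sum_j\varepsilon_j\le C$. Constants in this step do not depend on $\eta$.

Assume (17) at time $j-1$. Then $|\Delta|\le C(|s|+|\bar s|)\le C(\delta(q)+\delta(\bar q))$. The first polynomial in (10) has gradient $(1,0,0,0)$ on $Z\cap\{s=0\}$. Therefore

$$|\Delta s_j|\ge(1+1/j-C\varepsilon_j)|\Delta s_{j-1}|. \tag{18}$$

Also $|\Delta|\le C\eta$, so we may linearize (10) at a nearby point of $\Gamma$, with error $C\eta|\Delta|$. Let $\Delta^\parallel$ be the projection of $\Delta$ on the linear span of $\Gamma$. Since $\Delta\perp q+\bar q$, this projection is tangent to $\Gamma$ up to an error $C\eta|\Delta|$.

On $\Gamma$, the field is $\dot v=a_3v_1\big((1,0,0)^\top-v_1v\big)$. For $k\in\mathbb R^3$ tangent to $\Gamma$,

$$\langle\beta'k,k\rangle=a_3(k_1^2-v_1^2|k|^2)\le a_3|k|^2 .$$

Put $y=|\Delta^\parallel|/|\Delta s|$.

*Case $a_1=0$.* Here $\dot s$ does not depend on $v$, and $|\partial_s\dot v|\le1$ on $\Gamma$. Hence

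$$y_j\le y_{j-1}+\big(1-(1-a_3)y_{j-1}+C\varepsilon\big)/j .$$

For small $\varepsilon$ this preserves $y\le2/(1-a_3)$, which gives (17).

*Case $a_1>0$.* On $\Gamma$, the derivatives of $(\dot v_1,\dot v_2)$ with respect to $(s,v_3)$ vanish. The other two linearized equations are

$$\Delta\dot s=\Delta s+a_1a_2a_3v_1v_2\,\Delta v_3,\qquad \Delta\dot v_3=-(a_2v_1^2+a_1v_2^2)\Delta v_3-a_3v_1v_2\,\Delta s .$$

Let $x=|\Delta v_3|/|\Delta s|$. Since $|v_1v_2|\le\frac12$,

$$x_j\le x_{j-1}+\Big(\tfrac{a_3}2(1+x_{j-1}^2)-x_{j-1}+C\varepsilon\Big)/j .$$

Because $a_3<1$, this preserves $x\le1$ for small $\varepsilon$. Using (18), we also have

$$y_j\le\big(1-(1-a_3)/j+C\varepsilon_j\big)y_{j-1}+C\varepsilon/j .$$

Since $\sum\varepsilon_j\le C$ and $y_i\le2\eta$, this gives $y_j\le C\varepsilon\le1$. Again (17) follows.

Multiplying (18) over $j$ now yields $2\eta\ge|\Delta s_{i'}|\ge c(i'/i)|\Delta s_i|$. Thus each fiber $v/|v|=\text{const}$ meets $\mathcal S(i,i')$ in a set of length at most $Ci/i'$. Fubini's theorem proves (16).

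**Step 5: the global volume bound.** If $a_1>0$, put $Y=s^2-v_3^2$ and $Z_-=\{v_3=\pm1\}$. By (10),

$$\tfrac12\dot Y=s^2|v|^2+v_3^2(s^2+a_2v_1^2+a_1v_2^2)+a_3(1+a_1a_2)sv_1v_2v_3 .$$

The last term has absolute value at most $\sqrt{a_3}\,(s^2v_2^2+a_2v_1^2v_3^2)$. If $a_1=0$, put $Y=s^2$ and $Z_-=\emptyset$. In both cases $\dot Y\ge0$, with equality only on $Z_-$, $\Gamma$ and $Z_+$. On these sets $Y$ equals $-1$, $0$ and $1$, respectively. Moreover,

$$Y(q_j)-Y(q_{j-1})=\dot Y(q_{j-1})/j+O(j^{-5/4}).$$

Choose $\eta'$ sufficiently small in terms of $\eta$ and $\eta_0$, and then take $n$ large. Say that an orbit *visits* a set when it is within $\eta'$ of it. The last identity has three consequences.

1. The sum of $1/j$ over the times at which none of the three sets is visited is at most $C$.
2. Visits occur in the order $Z_-,\Gamma,Z_+$. After a visit to $Z_+$, the bound $|v|<\eta_0$ holds forever.
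3. Between two visits to $\Gamma$, the orbit stays within $\eta$ of $\Gamma$. Indeed, crossing the shell between distances $\eta/2$ and $\eta$ adds at least $c(\eta)>0$ to $\sum\dot Y/j$, whereas $|Y|\le\eta'^2$ at both visits.

Suppose $|v(q_l)|\ge\eta_0$. Let $j_1$ and $j_2$ be the first and last visits to $\Gamma$ in $[n,l]$, with $j_1=j_2=l$ if there are none. Then $j_2\ge l/C_1$ for a constant $C_1>1$. Choose $i=2^kn$ with $j_1\le i<2j_1$. We have

$$q_i\in\mathcal S(i,\lfloor l/C_1\rfloor),$$

where this set is read as $\mathbb S^3$ if $i>l/C_1$. By (16), its volume is at most $Ci/l$.

Before $j_1$, the orbit visits $Z_-$ except at times whose reciprocals have bounded sum. If $a_1>0$, then $\operatorname{div}\beta=1+a_1+a_2>1+a_1$ on $Z_-$. By (15), the Jacobian of $q_n\mapsto q_i$ along this orbit is therefore at least $c(i/n)^{1+\sigma}$, with $\sigma=a_1$. If $a_1=0$, then $i\le Cn$, and the same bound holds with $\sigma=1$.

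The map $q_n\mapsto q_i$ is a diffeomorphism. So the volume in (13) is at most

$$\sum_{k\ge0}C\,2^{-k(1+\sigma)}\,\frac{2^kn}{l}\le\frac{Cn}{l}.$$

**Step 6: from volume to probability.** Return to the original variables. Let

$$\mathcal E_n=\mathcal W_n\cap\{|\nu_n|\le n^{1/12},\ |u_{n-1}|\le1\}.$$

By (9), $\Pr(\mathcal E_n^c)=O(n^{-r})$ for all $r$. Let $\mathcal F_n$ be generated by the initial error and all $\nu_j$ with $j\ne n$.

Given $\mathcal F_n$, the correction $(\theta_n,\tau_n)$ has density at most $Cn^6$. On $\mathcal E_n$ it is small, so its map to $N_n(q_n,u_n)$ is injective with Jacobian bounded below. Integrating (13) over the starting value of $u$ gives

$$\Pr\big(\mathcal E_n,\ |v(q_l)|\ge2\eta_0\ \big|\ \mathcal F_n\big)\le Cn^7/l. \tag{19}$$

Take $n=2^kn_0$, with $n_0$ large and fixed. For $k\ge1$, let $\mathcal B_n$ be the event that $|u_{n/2-1}|>1$, or that some $j\in[n/2,n)$ satisfies

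$$|\nu_j|>j^{1/12}\quad\text{or}\quad |w_j-\nu_n/n|>\tfrac12j^{-1/3}.$$

Then $\mathcal E_n\setminus\mathcal E_{n/2}\subset\mathcal B_n$. Also $\mathcal B_n\in\mathcal F_n$, and $\Pr(\mathcal B_n)=O(n^{-r})$ for all $r$. Let $n'$ be the largest of these dyadic times not exceeding $l$. From (19),

$$\Pr\big(|v(q_l)|\ge2\eta_0\big)\le\frac Cl\Big(n_0^7+\sum_nn^7\Pr(\mathcal B_n)\Big)+\Pr(\mathcal E_{n'}^c)\le\frac Cl. \tag{20}$$

**Step 7: the second moment.** Choose $\eta_0$ so small that (10) gives $\frac d{dt}|v|^2\le-\frac32|v|^2$ whenever $|v|\le2\eta_0$. A Taylor expansion of (8), together with (9) and (20), yields

$$\mathbb E|v(q_j)|^2\le\Big(1-\frac3{2j}\Big)\mathbb E|v(q_{j-1})|^2+\frac C{j^2}.$$

Hence $\mathbb E|v(q_l)|^2=O(1/l)$. At time $l$ we have

$$d_l^2=4v^\top D_1v+m|u|^2,\qquad |e_l|^2\le C(|v|^2+|u|^2).$$

The theorem follows from (5) and (9). The only property of $T^*$ used was that $u_0$ has all moments, so the conditional statement holds too. ∎

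### C. Proof of Lemma 1

Fix $T^*$ and $T^\circ$, and put $A_j=P_j^{-1}/j$. We show that, for every neighborhood $\mathcal U$ of $(T^\circ,\mathcal I(T^\circ))$,

$$\Pr\big((\hat T_l,A_l)\in\mathcal U\mid T^*\big)\ge l^{-\Lambda-o(1)}. \tag{21}$$

**Coordinates.** For $j\ge2$, we have $A_j=A_{j-1}+(\mathcal I(\hat T_{j-1})-A_{j-1})/j$. So the pair $(\hat T_j,A_j)$ follows a recursion as in Appendix A, with $\nu_j=\xi_j$. Its drift vanishes at $(T^\circ,\mathcal I(T^\circ))$, where its derivative is

$$\begin{pmatrix}-\mathcal I^{-1}\nabla^2V&0\\ *&-I\end{pmatrix}.$$

Let $L=\operatorname{diag}(\mu_1,\dots,\mu_6,-1,\dots,-1)$. Choose $\gamma\in(0,\frac14)$ so that all negative entries of $L$ are at most $-2\gamma$. Then choose $\varepsilon>0$ much smaller than $\gamma$.

Diagonalize the pose block, and multiply the coordinate $A-\mathcal I(T^\circ)$ by a small constant. In the resulting centered coordinates $x$, we have $\|b'-L\|\le\varepsilon$ near $0$. Write $x=(x^+,x^-)$, where $x^+\in\mathbb R^k$ collects the coordinates with nonnegative rates. These are all pose coordinates.

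**Reaching the equilibrium.** The gain in (3) has rank six, so a suitable observation produces any prescribed correction. Since $\mathbb{SE}(3)$ is connected, finitely many corrections lead from $\hat T_0$ to $T^\circ$. Follow them by zero innovations up to time $n-1$. This gives $\hat T_{n-1}=T^\circ$ and $A_n=\mathcal I(T^\circ)+O(1/n)$.

Fix $n$ large. The next correction is a nondegenerate Gaussian vector. By continuity, there is a set of histories up to time $n-1$, of positive probability, on which both of the following hold:

- The matrix part of $x_n$, which the history determines, has norm at most $n^{-\gamma}/16$.
- The conditional law of the pose part of $x_n$ dominates a fixed positive multiple of Lebesgue measure on the ball of radius $n^{-\gamma}$.

**Staying there.** Fix future noise in $\mathcal W_n$, an independent event of probability at least $\frac12$. Put $y_n=x_n$, and $y_j=N_jx_j$ for $j>n$. By Lemma 3, near $0$,

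$$y_j=(I+L/j)y_{j-1}+r_j(y_{j-1}),$$

where

$$|r_j(y)|\le\varepsilon|y|/j+\delta_j,\qquad \|r_j'\|\le\varepsilon/j+\delta_j .$$

Here $\delta_{n+1}=Cn^{-1/3}$, and $\delta_j=Cj^{-5/4}$ for later $j$.

Let $\Pi_{i,j}=\prod_{i<t\le j}(I+L/t)$. Its two blocks satisfy $\|\Pi^-_{i,j}\|\le2(i/j)^{2\gamma}$ and $\|(\Pi^+_{i,j})^{-1}\|\le1$. Fix boundary values with $|\zeta^-|\le n^{-\gamma}/8$ and $|\zeta^+|\le l^{-\gamma}/4$. On the tube of sequences with $|y_j|\le j^{-\gamma}$ for $n\le j\le l$, consider the Lyapunov–Perron map

$$
\begin{aligned}
\tilde y_j^-&=\Pi^-_{n,j}\zeta^-+\sum_{n<i\le j}\Pi^-_{i,j}\,r_i^-(y_{i-1}),\\
\tilde y_j^+&=(\Pi^+_{j,l})^{-1}\zeta^+-\sum_{j<i\le l}(\Pi^+_{j,i})^{-1}r_i^+(y_{i-1}).
\end{aligned}
$$

It satisfies

$$j^\gamma|\tilde y_j|\le\frac12+\frac{C_0\varepsilon}{\gamma}+3\sum_{i>n}i^\gamma\delta_i,$$

where $C_0$ is an absolute constant. The right side is at most $1$ for small $\varepsilon/\gamma$ and large $n$, uniformly in $l$. Brouwer's theorem gives a fixed point. It is an orbit in the tube with $y_n^-=\zeta^-$ and $y_l^+=\zeta^+$.

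For fixed $\zeta^-$, let $\mathcal K$ be the set of $y_n^+$ whose orbits stay in the tube until time $l$. We have shown that the image of $\mathcal K$ under $y_n^+\mapsto y_l^+$ contains a ball of radius $l^{-\gamma}/4$. The Jacobian of this map is bounded by the product, over $j$, of the $k$ largest singular values of $I+L/j+r_j'$. It is therefore at most $Cl^{\Lambda+k\varepsilon}$. The area formula gives

$$\operatorname{vol}_k\mathcal K\ge c\,l^{-\Lambda-k\varepsilon-k\gamma}.$$

When $k=0$, the conclusion is simply that the orbit stays in the tube. Now integrate over the pose part of $\zeta^-$, the histories and the future noise. Orbits in the tube end in $\mathcal U$ when $l$ is large. Since $\gamma$ and $\varepsilon$ can be arbitrarily small, (21) follows.

**Conclusion.** If $\mathcal U$ is small, the event in (21) implies $d_l\ge\eta$ and $P_l^{-1}\succeq clI$. It also implies $|e_l|\ge c$, by continuity of $\oplus$ at $(T^\circ,0)$. This proves (a), and shows that the conditional expected NEES is at least $l^{1-\Lambda-o(1)}$.

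Under the hypothesis of (b), the conditional versions of $l^{\Lambda_0}\mathrm{MSE}_l$ and $l^{\Lambda_0-1}\mathrm{NEES}_l$ tend to infinity on a set of poses of positive probability. Fatou's lemma proves (b). ∎

### D. Proof of Theorem 2

Use the coordinates $X=R^*R^\top$ and $R^\top p$. Since $\sum f_i=0$, the cost splits into a quadratic translation term, whose three rates are $-1$, and

$$V(X)=\tfrac12\operatorname{tr}\big(W_*(X-I)M(X-I)^\top\big),\qquad W_*=R^*\Psi^{-1}R^{*\top}.$$

By choosing $R^*$, we can make $W_*$ any symmetric matrix with the spectrum of $\Psi^{-1}$.

Let $X^\circ=\operatorname{diag}(1,-1,-1)$ and $M'=\operatorname{diag}(0,\lambda_2,\lambda_3)$. Differentiate along $\exp(t\omega)X^\circ$. The point $X^\circ$ is critical when $M'W_*$ is symmetric, and its Hessian form is then

$$\operatorname{tr}\big(W_*S(\omega)MS(\omega)^\top\big)+2\operatorname{tr}\big(S(\omega)^2M'W_*\big). \tag{22}$$

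The first term is the information form. For $W_*=\operatorname{diag}(w_1,w_2,w_3)$, both terms are diagonal in $\omega$, and

$$1+\mu_1=\frac{2(w_2\lambda_2+w_3\lambda_3)}{w_2\lambda_3+w_3\lambda_2},\qquad 1+\mu_2=\frac{2w_3\lambda_3}{w_1\lambda_3+w_3\lambda_1},\qquad 1+\mu_3=\frac{2w_2\lambda_2}{w_1\lambda_2+w_2\lambda_1}.$$

Choose

$$(w_1,w_2,w_3)=\begin{cases}(1/\psi_2,\ 1/\psi_1,\ 1/\psi_3),&\lambda_3=0,\\ (1/\psi_3,\ 1/\psi_1,\ 1/\psi_2),&\lambda_3>0.\end{cases}$$

Then $\mu_1=1-\alpha$ and $\mu_2<0$. Also $\mu_3<0$, except when $\lambda_3=0$, $\lambda_1=\lambda_2$ and $\psi_1=\psi_2$, where $\mu_3=0$. In all cases $\Lambda=\max(1-\alpha,0)$.

By Lemma 1(b), it remains to find, for each $\varepsilon>0$, an open set of true poses with $\Lambda<\max(1-\alpha,0)+\varepsilon$. There are three cases.

*No rate vanishes.* The implicit function theorem continues the equilibrium to all nearby true poses, and its rates vary continuously.

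*Only $\mu_1$ vanishes.* For a rotation through an angle $\vartheta$ about the first axis,

$$V=\tfrac12(w_2\lambda_2+w_3\lambda_3)\big(4-(1+\cos\vartheta)^2\big).$$

This has a strict maximum at $\vartheta=\pi$. The Hessian in the other two rotation coordinates is positive definite. Minimizing locally over them gives a smooth function of $\vartheta$ and $R^*$. At the chosen $R^*$, this function is at most the displayed one, with equality at $\pi$. It thus has a strict local maximum at $\pi$, and it has a nearby local maximum for all nearby $R^*$. That maximum gives a critical point of $V$ with nearby rates.

*The rate $\mu_3$ vanishes.* Rescaling $M$ and $\Psi$ does not change the rates, so take $\lambda_1=\lambda_2=\psi_1=\psi_2=1$. Choose instead

$$W_*=I+(\kappa-1)kk^\top,\qquad k=(\sin t,0,\cos t)^\top .$$

Then $M'W_*=M'$, so $X^\circ$ is still critical, and (22) becomes

$$\big(1+(\kappa-1)\cos^2t\big)\omega_2^2-\omega_1^2+(\kappa-1)(\omega_1\cos t-\omega_3\sin t)^2 .$$

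This form is nondegenerate for small $t\ne0$. Its escape exponent tends to $\max(1-\alpha,0)$ as $t\to0$. Fix a small $t\ne0$ and apply the implicit function theorem. ∎

### E. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Multiply $h$ by $W^{1/2}$, so that the weight is the identity. Let $\tilde h$ be the projection of $h_0$ on the orthogonal complement of the range of $B$. Since $h$ is an injective immersion, so is $\tilde h$. In the coordinates $R$ and $u=R^\top p+B^\dagger h_0(R)$, the sensor is the orthogonal sum $\tilde h(R)+Bu$. The coordinate $u$ contributes three rates equal to $-1$. It therefore suffices to study $\tilde h$.

On $\mathbb{SO}(3)\times\mathbb{SO}(3)$, consider

$$F(x,y)=\tfrac12|\tilde h(x)-\tilde h(y)|^2 .$$

Its zero set is the diagonal, and its Hessian is positive definite normal to the diagonal. For small $\delta>0$, the set $\{F\le\delta\}$ thus contains no other critical points and deformation retracts onto the diagonal.

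We claim that some critical point off the diagonal has at most one negative Hessian eigenvalue. Suppose instead that all of them have at least two. They form a compact set. A sufficiently $C^2$-small perturbation supported in $\{F>\delta\}$ then makes all critical points in that region nondegenerate, each of index at least two.

By Morse theory [20, §3], passing a nondegenerate critical point of index $k$ changes a compact sublevel set, up to homotopy, by attaching a $k$-cell. So $\mathbb{SO}(3)\times\mathbb{SO}(3)$ is obtained from $\{F\le\delta\}$ by attaching cells of dimension at least two. The induced map on fundamental groups is then surjective. But this is a map $\mathbb Z_2\to\mathbb Z_2\times\mathbb Z_2$, a contradiction.

Let $(x,y)$ be a critical point as claimed. Use tangent bases that are orthonormal for the metric induced by $\tilde h$. The Hessian of $F$ is

$$\begin{pmatrix}-L_x&-K\\-K^\top&-L_y\end{pmatrix},\qquad K=\tilde h'(x)^\top\tilde h'(y),\qquad \|K\|\le1 .$$

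The eigenvalues of $L_x$ are the rates of the spurious equilibrium $x$ for the truth $y$. Those of $L_y$ are the rates with the roles exchanged. The Hessian has at most one negative eigenvalue, so each of $L_x$ and $L_y$ has at most one positive eigenvalue.

Suppose their largest eigenvalues $\mu_x,\mu_y$ both exceed $1$. On the plane spanned by the two corresponding eigenvectors, the Hessian is

$$\begin{pmatrix}-\mu_x&-k\\-k&-\mu_y\end{pmatrix},\qquad |k|\le1 .$$

This matrix is negative definite, which is impossible. Hence at least one of the two equilibria has $\Lambda\le1$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 2 and Lemma 1(a).

For (b), let $\mathcal O$ be the set of $\bar\Psi$ for which some pose has a spurious equilibrium with $\Lambda<1$ and no zero rate. By the implicit function theorem, such an equilibrium persists under small changes of $\bar\Psi$ and $T^*$. So $\mathcal O$ is open, and Lemma 1(b) gives the stated bounds on $\mathcal O$.

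To prove density, fix any $\bar\Psi$ and take $(T^*,T^\circ)$ from Lemma 2. Put $\rho=h(T^*)-h(T^\circ)\ne0$. At $T^\circ$,

$$H^\top W\rho=0,\qquad \nabla^2V=\mathcal I-\sum_k(W\rho)_k\nabla^2h_k .$$

Replace $\bar\Psi$ by $\bar\Psi+\varepsilon\rho\rho^\top$, and call its inverse $W_\varepsilon$. The Sherman–Morrison formula gives

$$W_\varepsilon H=WH,\qquad W_\varepsilon\rho=t\,W\rho,\qquad t=(1+\varepsilon\rho^\top W\rho)^{-1}\in(0,1).$$

Thus $T^\circ$ remains critical, $\mathcal I(T^\circ)$ is unchanged, and every number $1+\mu_i$ is multiplied by $t$. Each nonpositive rate becomes negative. The positive rate, if there is one, becomes less than $1$ and stays nonzero for small $\varepsilon$. Hence $\bar\Psi+\varepsilon\rho\rho^\top\in\mathcal O$ for all small $\varepsilon>0$. ∎
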